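# Inferring a Bounded-Degree Social System from One Anonymous Answer per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Hovakimyan, Abdelzaher and Theodorou asked how many noisy observations are needed to infer a social system with confirmation bias and novelty bias, assuming that every individual is observed in every round. We study their model when the observer receives only one number per round, such as the yes/no answer of an unidentified respondent. One information source broadcasts random near-extremal opinions. From this single trajectory, a spectral algorithm recovers the population size $n$ and, up to relabeling, the weighted network and the biases of every individual.

We assume a strongly connected network with bounded degrees and nonzero weights bounded below, and independent subconscious biases with bounded densities. We also assume a stably invertible bias matrix, which holds when confirmation bias uniformly exceeds novelty bias. The noise may have arbitrary time-varying means and correlations, provided that it does not react to the broadcasts and keeps opinions away from $\pm1$. With probability at least $1-1/n$ over the subconscious biases, $e^{O(R)}\phi^{-2}\ln(2/\delta)$ rounds then give accuracy $\phi$ with confidence $1-\delta$. Here $R$ measures how remote the least visible individual is from the poll. A lower bound of the same form holds for every such system and every broadcast strategy. In particular, sample size and running time are polynomial in $n$ if respondents are drawn uniformly, or if one fixed individual answers and the network has logarithmic diameter.

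## I. Introduction

Recovering an influence network from opinion data is a basic problem in the study of social systems. Most methods start from a record of each individual's opinions [1]–[3]. Such a record is rarely available. A typical poll reports one number, its respondents are anonymous, and most people never answer it. This paper asks whether the individuals and their ties can be inferred from such data.

We work in the model of Mao, Hovakimyan, Abdelzaher and Theodorou [1], which adds confirmation bias, novelty bias and process noise to the Friedkin–Johnsen model [4]. They observed that extremal broadcasts make the dynamics affine, with a transition matrix that depends on the broadcast. They used this to separate the network from the biases when the whole opinion vector is measured. Their own application shows why unobserved individuals matter: to meet their sample-size conditions, they keep only 6 or 19 US states. We take from [1] the model and the idea of extremal broadcasts. We do not use its least-squares estimator, which is biased under observation noise for the reason explained in [5].

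For linear networks, our question has a negative answer. One input and one output determine only a transfer function, and identifying all edges requires every node to be excited or measured [6]. Even learning a realization can take exponentially many samples when there are few inputs [7]. Nonlinearity is known to restore identifiability of hidden nodes in recurrent neural networks [8] and in some layered networks [9], but these results assume exact input–output data. Finite-sample bounds exist for partially observed bilinear systems [10]. Their sample size is exponential in the length of the input window, and the parameter recovery in [10] uses a window of length at least $2n$ and returns the system up to similarity. To our knowledge, no polynomial sample bound was known for recovering an arbitrary bounded-degree opinion network from a scalar input and a scalar output.

The closest work in technique concerns hidden Markov models. Generic models are determined by exact moments over windows of logarithmic length [11]. Sharan, Kakade, Liang and Valiant [12] obtain polynomial sample complexity for random output distributions, when the transition matrix is sparse, is well conditioned, and puts little mass on short cycles. From [12] and from earlier work on automata [13], we borrow the idea that random labels along a path of logarithmic length identify the path. Our labels are the subconscious biases. They are never emitted, and they act on the dynamics only through a product with an unknown matrix. We show how to remove that matrix at polynomial cost. We also use filters that vanish on the side branches of a path, so the network may have short cycles and a singular weight matrix.

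Our contributions are the following. The positive results assume the noise conditions stated in the abstract.

- We show that one scalar poll identifies the whole system whenever the network is strongly connected, the subconscious biases are distinct and the bias matrix is invertible.
- For bounded degrees, nonzero weights bounded below, independent subconscious biases with bounded densities and a stably invertible bias matrix, we prove that windows of length $O(R)$ suffice with high probability. This gives sample complexity $e^{O(R)}\phi^{-2}\ln(2/\delta)$, which is polynomial in $n$ for a uniform poll.
- We prove that exponential dependence on $R$ is necessary for every such system. We also prove that exponential dependence on the degree is necessary in the worst case for near-extremal broadcasts.

Section II states the model and the problems. Sections III and IV treat estimation and inference. Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

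## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute entries of a vector. The maximum norm and the matrix norm it induces are both written $\|\cdot\|_\infty$. The $n$th largest singular value of $X$ is $\sigma_n(X)$, taken as zero if $X$ has rank below $n$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. The constants $C,C_1,C_2$, and the exponents written $O(1)$ in the appendices, are absolute.

There are $n\ge2$ individuals. Individual $i$ gives weight $w_{ij}\ge0$ to individual $j$. We put $W=[w_{ij}]$ and $w_i=\sum_jw_{ij}>0$. The digraph $\mathfrak G$ has an edge $(i,j)$ when $w_{ij}>0$, and loops are allowed. We let $\operatorname{dist}(j,i)$ be the least $l\ge0$ with $[W^l]_{ji}>0$. This is the number of steps that the opinion of $i$ needs to reach $j$.

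### B. Social Network Model

With one information source, the model of [1] is

$$
\begin{aligned}
x_i(k+1)&=\alpha_i(k)s_i+\sum_jw_{ij}x_j(k)+\lambda_i(k)h(k)+\mathfrak p_i(k),\\
\lambda_i(k)&=2\epsilon_i-\epsilon_i|x_i(k)-h(k)|+\eta_i|\bar x_i(k)-h(k)|,\\
\alpha_i(k)&=1-w_i-\chi_i-\lambda_i(k).
\end{aligned}\tag{1}
$$

The variables have the following meaning.

- $x_i(k)$ is the opinion of individual $i$, and $\bar x_i(k)=w_i^{-1}\sum_jw_{ij}x_j(k)$ is the mean opinion that she hears.
- $h(k)\in[-1,1]$ is the opinion broadcast to everyone by the source.
- $s_i\in[-1,1]$, $\epsilon_i\ge0$ and $\eta_i\ge0$ are her subconscious bias, confirmation bias and novelty bias.
- $\mathfrak p_i(k)$ is process noise, and $\chi_i$ is the weight reserved for it.

In place of the vector observation of [1], we observe the scalar

$$
y(k)=\pi^\top x(k)+\mathfrak o(k)+\xi(k)\in[-1,1].\tag{2}
$$

Here $\pi$ is an unknown probability vector of poll weights, $\mathfrak o(k)$ is a systematic polling error, and $\xi(k)$ is a sampling error.

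The main example is the *one-bit poll*. In each round a respondent $i$ is drawn from $\pi$ and answers $+1$ with probability $(1+x_i(k))/2$, and $-1$ otherwise. Her identity is not recorded.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $x(1)$, the entire sequences $\mathfrak p$ and $\mathfrak o$, the broadcasts $h(1),\dots,h(k-1)$, and the observations $y(1),\dots,y(k)$.

**Assumption 1.** For a known $\gamma\in(0,1)$, the following hold for all $i$ and $k$.

1. $w_i+2\epsilon_i+2\eta_i+\chi_i\le1$, $\ |\mathfrak p_i(k)|\le\chi_i-\gamma$, and $|x_i(1)|\le1-\gamma$.
2. $\mathbf E[\xi(k+1)\mid\mathcal F_k,h(k)]=0$.
3. $h(k)$ is independent of $\mathcal F_k$ and uniform on $\mathbb H=\{-1,\ 1-\gamma,\ 1-\gamma/2,\ 1\}$.

**Remark 1.** By item 1, the weights in (1) are nonnegative and sum to $1-\chi_i$. Hence $|x_i(k)|\le1-\gamma$ for all $k$. Item 3 means that $\mathfrak p$ and $\mathfrak o$ do not react to the broadcasts. Within the stated bounds they are otherwise arbitrary. In particular, they may have time-varying means and variances, a case left open in [1].

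### C. Inference Objectives

From $(h(k),y(k))_{k\le T}$ we seek an estimate $(\breve n,\breve W,\breve s,\breve\epsilon,\breve\eta,\breve\pi)$. The data contain no names, so individuals can be recovered only up to relabeling. We call an estimate *$(\phi,\delta)$-PAC* if, with probability at least $1-\delta$, we have $\breve n=n$ and, after one relabeling,

$$
\max\{\|\breve W-W\|,\ \|\breve s-s\|,\ \|\breve\epsilon-\epsilon\|,\ \|\breve\eta-\eta\|,\ \|\breve\pi-\pi\|\}\le\phi .\tag{3}
$$

Define $S=\operatorname{diag}(s_i)$ and the *bias matrix*

$$
K=\operatorname{diag}(\epsilon_i)-\operatorname{diag}(\eta_i/w_i)\,W .\tag{4}
$$

Thus $[Kx]_i=\epsilon_ix_i-\eta_i\bar x_i$ and $K\mathbf 1=\epsilon-\eta$.

If $|h|\ge1-\gamma$, Remark 1 gives $|x_i-h|=|h|-\operatorname{sgn}(h)x_i$, and likewise for $\bar x_i$. Under such a *near-extremal* broadcast $h(k)=h$, the model becomes

$$
\begin{aligned}
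x(k+1)&=A_hx(k)+b_h+\mathfrak p(k),\\
A_h&=W+\operatorname{sgn}(h)(hI-S)K,\\
[b_h]_i&=(1-w_i-\chi_i)s_i+(h-s_i)\big(2\epsilon_i-|h|(\epsilon_i-\eta_i)\big).
\end{aligned}\tag{5}
$$

For $h=\pm1$ these are the two affine systems of [1].

**Remark 2 (Role of the biases).** Suppose that $\lambda_i(k)$ were replaced by one constant, that the $\chi_i$ were equal, and that all row and column sums of $W$ were equal. Averaging (1) over $i$ would give a closed scalar recursion for the mean opinion. A uniform one-bit poll could then not tell any two such networks apart. Our results cover these networks because $\lambda_i(k)$ depends on the state.

### D. Problem Formulation

The difficulty of inference will be governed by one number.

**Definition 1.** The *depth* $R$ of the poll is the least positive integer such that, for every individual $i$, some $j$ satisfies $\pi_j\ge e^{-R}$ and $\operatorname{dist}(j,i)\le R$.

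For the uniform poll, $R\le\lceil\ln n\rceil$. For any poll, $R$ is at most the larger of $\lceil\ln n\rceil$ and the diameter of $\mathfrak G$.

**Problem 1.** Estimate the response of the poll to short sequences of broadcasts, and find a sequence length at which this response reveals all $n$ opinions.

**Problem 2.** Give an efficient $(\phi,\delta)$-PAC inference procedure, and determine how many rounds are needed.

## III. Problem 1: Social System Estimation

We first reweight the observations so that the noise cancels in expectation. We then arrange the resulting moments in Hankel matrices and bound their conditioning.

### A. Data Processor

Put $M_1=W$, $M_2=K$ and $M_3=SK$. Define four functions on $\mathbb H$ by the following table.

| $h$ | $-1$ | $1-\gamma$ | $1-\gamma/2$ | $1$ |
|---|---|---|---|---|
| $\nu_0$ | $0$ | $-2/\gamma^2$ | $4/\gamma^2$ | $-2/\gamma^2$ |
| $\nu_1$ | $1/2$ | $1/\gamma$ | $0$ | $1/2-1/\gamma$ |
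| $\nu_2$ | $0$ | $-1/\gamma$ | $0$ | $1/\gamma$ |
| $\nu_3$ | $1/2$ | $0$ | $0$ | $-1/2$ |

For positive $h$, the matrix $A_h$ is affine in $h$, while $b_h$ is quadratic with leading coefficient $-K\mathbf 1$. The function $\nu_0$ takes a second difference. Substitution in (5) therefore gives

$$
\begin{gathered}
\sum_h\nu_0(h)=0,\qquad\sum_h\nu_0(h)A_h=0,\qquad\sum_h\nu_0(h)b_h=K\mathbf 1,\\
\sum_h\nu_a(h)A_h=M_a\quad(a=1,2,3).
\end{gathered}\tag{6}
$$

Let $\mathbb W_L$ be the set of words of length at most $L$ over $\{1,2,3\}$, including the empty word $\varnothing$. For $\omega=a_l\cdots a_1$, put $M_\omega=M_{a_l}\cdots M_{a_1}$ and

$$
\begin{aligned}
g(\omega)&=\pi^\top M_\omega K\mathbf 1,\\
Z_\omega(k)&=4^{l+1}\,y(k+l+1)\,\nu_0(h(k))\prod_{j=1}^l\nu_{a_j}(h(k+j)).
\end{aligned}\tag{7}
$$

Fix $L\ge1$, and put $\Lambda=3^{L+1}$ and $N=\lfloor(T-1)/(2L+2)\rfloor$. For $\omega\in\mathbb W_{2L+1}$, let $\hat g(\omega)$ be the average of $Z_\omega(k)$ over the $N$ times $k=1+j(2L+2)$ with $0\le j<N$. The next result is proved in Appendix B.

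**Proposition 1.** Under Assumption 1, $\mathbf E[Z_\omega(k)\mid\mathcal F_k]=g(\omega)$. Moreover, for every $\theta>0$,

$$
\mathbf P\Big[\max_{\omega\in\mathbb W_{2L+1}}|\hat g(\omega)-g(\omega)|>\theta\Big]\le2\Lambda^2\exp\!\Big(-\tfrac12N\theta^2(\gamma/4)^{8L+8}\Big).\tag{8}
$$

### B. Model Estimation

Let $\Phi$ have the rows $\pi^\top M_\omega$, and let $\Psi$ have the columns $M_\omega K\mathbf 1$, for $\omega\in\mathbb W_L$. The Hankel matrices

$$
H_0=\Phi\Psi,\qquad H_a=\Phi M_a\Psi\quad(a=1,2,3)\tag{9}
$$

have the entries $g(\omega\omega')$ and $g(\omega a\omega')$. Replacing $g$ by $\hat g$ gives estimates $\hat H_0,\dots,\hat H_3$. Forming them requires no knowledge of $n$.

**Definition 2.** The system is *$L$-conditioned* if each of the following numbers is at least $1/\Lambda=3^{-L-1}$:

$$
\sigma_n(\Phi),\qquad\sigma_n(\Psi),\qquad\sigma_n(K),\qquad\min_{i\ne j}|s_i-s_j|,\qquad\min_i\sum_{j\ne i}w_{ij}.
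$$

Increasing $L$ adds rows to $\Phi$ and columns to $\Psi$, so it preserves this property. The following qualitative statement is proved in Appendix C.

**Proposition 2.** If $\mathfrak G$ is strongly connected, the $s_i$ are distinct and $K$ is invertible, then the system is $L$-conditioned for all sufficiently large $L$, whatever the poll weights.

The sample size in (8) is exponential in $L$. The main task is therefore to show that $L$ can be small.

### C. Assumption

**Assumption 2.** For an integer $D\ge\max\{2,1/\gamma\}$, the following hold.

1. $\mathfrak G$ is a fixed strongly connected digraph. Each row and each column of $W$ has at most $D$ nonzero entries, and each of these is at least $1/D$.
2. The $s_i$ are independent random variables in $[-1,1]$ with densities bounded by $D$.
3. $K$ is *stably invertible*: there is a real polynomial $q$ of degree at most $D$, whose absolute coefficients sum to at most $2^D$, such that $\|I-Kq(K)\|_*\le1/2$. Here $\|\cdot\|_*$ is either $\|\cdot\|_\infty$ or the spectral norm.

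**Remark 3.** The biases $s_i$ are drawn once, before the experiment. Their distributions may differ and may depend on the graph, so neighbors can be alike. The edge weights and the vectors $\epsilon,\eta,\pi$ may even depend on $s$, as long as items 1 and 3 hold.

**Remark 4.** Item 3 holds in each of the following cases, once $D$ exceeds a number that depends only on $\beta>0$.

- *Confirmation bias exceeds novelty bias:* $\epsilon_i\ge\eta_i+\beta$ for all $i$. Then $I-K$ is nonnegative with row sums at most $1-\beta$. Take $1-zq(z)=(1-z)^{\lceil1/\beta\rceil}$.
- *The network is undirected and $K$ has a gap at zero:* $W$ is symmetric, all $\eta_i$ and all nonzero weights are at least $\beta$, and $K$ has no eigenvalue in $(-\beta,\beta)$. Conjugation by $\operatorname{diag}(\eta_i/w_i)^{1/2}$ makes $K$ symmetric, so $\|(I-K^2)^j\|\le\beta^{-1}(1-\beta^2)^j$. Take $1-zq(z)=(1-z^2)^j$ with $j$ large. Here novelty bias may dominate.

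### D. Window Length

The following theorem is our main technical result. Its proof is in Appendix D.

**Theorem 1.** There is an absolute integer $C_1$ such that, under Assumptions 1-1) and 2, with probability at least $1-1/n$ over $s$, the system is $L$-conditioned for every $L\ge D^{C_1}R$.

**Remark 5.** A linear system with one input reaches at most $L$ directions in $L$ steps. It needs $n$ steps to reach them all, and by then a contraction has damped the signal exponentially. In (5), the broadcast also changes the transition matrix, so $L$ steps produce exponentially many matrix products. Theorem 1 shows that, on every graph allowed by Assumption 2, these products separate all individuals when $L$ is of order $R$.

## IV. Problem 2: Social System Inference

Algorithm 1 first computes a realization by the Hankel method [14]–[16], which determines $W$, $K$ and $SK$ up to a common similarity. It then diagonalizes $(SK)K^{-1}$, as in simultaneous diagonalization [17]. Each eigendirection is one individual. The scale of each direction is fixed by the vector $K\mathbf 1$ from (6).

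**Algorithm 1: Inference from one poll per round**

*Input:* $\gamma$, $L$, and the data $(h(k),y(k))_{k\le T}$. If any step is undefined, report failure.

1. *Population size.* Let $\breve n$ be the number of singular values of $\hat H_0$ above $\Lambda^{-2}/2$. Let the columns of $U$ and $V$ be the corresponding left and right singular vectors.
2. *Realization.* Put $X=U^\top\hat H_0V$, $\ \hat M_a=X^{-1}U^\top\hat H_aV$ for $a=1,2,3$, and $\hat z=\hat M_2^{-1}X^{-1}U^\top\hat H_0e_\varnothing$.
3. *Subconscious bias.* Let $\breve s_i$ be the eigenvalues of $\hat S=\hat M_3\hat M_2^{-1}$, with spectral projectors $\Pi_i$.
4. *Topology and poll weights.* Let $G$ have the columns $\Pi_i\hat z$. Put $\breve W=G^{-1}\hat M_1G$, $\ \breve K=G^{-1}\hat M_2G$, and $\breve\pi^\top=e_\varnothing^\top\hat H_0VG$.
5. *Novelty and confirmation bias.* Put
$$
\breve\eta_i=-[\breve W\mathbf 1]_i\,\frac{\sum_{j\ne i}\breve K_{ij}}{\sum_{j\ne i}\breve W_{ij}},\qquad\breve\epsilon_i=\breve\eta_i+[\breve K\mathbf 1]_i .
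$$

The algorithm uses $T\Lambda^{O(1)}$ arithmetic operations, one singular value decomposition and one eigendecomposition, on matrices of order at most $\Lambda$. Its guarantee is proved in Appendix E.

**Theorem 2.** Suppose that Assumption 1 holds and that the system is $L$-conditioned. For $\phi,\delta\in(0,1)$, Algorithm 1 is $(\phi,\delta)$-PAC whenever

$$
T\ge(2/\gamma)^{C_2L}\,\phi^{-2}\ln(2/\delta).
$$

With Proposition 2, this gives identifiability at the parametric rate without any degree bound or randomness of $s$, though with constants that depend on the system. Substituting Theorem 1 and $1/\gamma\le D$ gives our main result.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. With probability at least $1-1/n$ over $s$, for all $\phi,\delta\in(0,1)$, Algorithm 1 with $L=D^{C_1}R$ is $(\phi,\delta)$-PAC whenever

$$
T\ge\exp\!\big(D^CR\big)\,\phi^{-2}\ln(2/\delta).\tag{10}
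$$

Any upper bounds on $D$ and $R$ may be used in their place.

**Corollary 1.** In the setting of Theorem 3, let $D$ be fixed. The number of rounds and the running time are polynomial in $n$, $1/\phi$ and $\ln(1/\delta)$ in each of these cases.

1. The poll is uniform.
2. The network has diameter $O(\log n)$ and the poll is arbitrary, for example concentrated on one individual.

If $\phi<1/(2D)$, thresholding $\breve W$ at $1/(2D)$ returns $\mathfrak G$ up to isomorphism whenever (3) holds.

**Remark 6.** We have not optimized $C$, and the value given by the proof is large. Corollary 1 establishes tractability and is not a practical survey design.

## V. Lower Bounds

In this section the poll is the one-bit poll, there is no process noise, and $x(1)=0$. The source may choose its broadcasts adaptively. A procedure *distinguishes* two known systems if it names the true one with probability at least $1-\delta$ under each, where $\delta<1/4$. The following theorem is proved in Appendix F.

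**Theorem 4.**

1. Consider any system satisfying Assumptions 1-1) and 2-1), with a poll of depth $R$. There is an individual $i$ such that distinguishing the system from a copy in which $s_i$ is moved by $\phi$ within $[-1,1]$ requires
$$
T\ge\frac{\gamma^3}{4}\exp\!\Big(\frac{\gamma(R-1)}{\ln(D+1)}\Big)\,\phi^{-2}\ln\frac1{4\delta}.\tag{11}
$$
This holds for arbitrary broadcasts in $[-1,1]$.

2. Let $d\ge3$, $\gamma=1/4$ and $D=8d$. For any $s$ and $\pi$, there are two systems on the star with $d$ leaves that satisfy Assumptions 1-1), 2-1) and 2-3), and whose weight matrices differ by $1/(8d)$ in some entry. Distinguishing them with near-extremal broadcasts requires $T\ge16^{d-2}\ln\frac1{4\delta}$.

**Remark 7.** If $\phi$ is less than half the smallest gap between subconscious biases, no relabeling brings the two systems of item 1 closer than $\phi$. An estimator with accuracy below $\phi/2$ then distinguishes them. Thus, for fixed $D$, the bounds (10) and (11) have the same dependence on $\phi$ and $\delta$, and both are exponential in $R$. They differ in the constant multiplying $R$.

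## VI. Conclusion

Confirmation bias and novelty bias let a broadcast change how opinions propagate. We have shown that this makes a whole social system recoverable from one number per round. Under Assumptions 1 and 2, the required number of rounds is exponential in the depth of the poll, which makes it polynomial in the population size for a uniform poll. In this model, anonymous answers do not conceal the structure of the network.

Two questions remain open. We do not know whether the polynomial bound survives without stable invertibility of $K$. We also do not know whether moderate broadcasts can remove the exponential dependence on the degree when process noise is present.

## Appendix A: Auxiliary Lemmas

**Lemma 1 (Azuma–Hoeffding [18]).** Let $Z_1,\dots,Z_N\in[-z,z]$ be adapted to a filtration, each with conditional mean $\mu$ given the past. Then

$$
\mathbf P\Big[\Big|\frac1N\sum_jZ_j-\mu\Big|>\theta\Big]\le2e^{-N\theta^2/(2z^2)}.
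$$

**Lemma 2.** In the setting of Section V, consider two systems satisfying Assumption 1-1). Suppose that their poll means $\pi^\top x(k)$ differ by at most $\tau$, for all $k$ and all permitted broadcast sequences. Then distinguishing them requires $T\ge\gamma\tau^{-2}\ln\frac1{4\delta}$.

*Proof.* The state is a function of the past broadcasts. Given the past, the answer is a sign with mean $m$ or $m'$, where $|m'|\le1-\gamma$. The Kullback–Leibler divergence between these laws is at most their $\chi^2$-divergence, which equals $(m-m')^2/(1-m'^2)\le\tau^2/\gamma$. By the chain rule, the divergence between the laws of the transcripts is at most $T\tau^2/\gamma$.

The Bretagnolle–Huber inequality [19, Ch. 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-T\tau^2/\gamma}$. ∎

## Appendix B: Proof of Proposition 1

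For $0\le j\le l$, put

$$
Y_j=4^{j+1}\nu_0(h(k))\prod_{t=1}^j\nu_{a_t}(h(k+t)).
$$

Given $\mathcal F_k$, these broadcasts are independent and uniform. Since $\nu_0$ sums to zero, $\mathbf E[Y_j\mid\mathcal F_k]=0$. Both $x(k)$ and $\mathfrak p(k)$ are $\mathcal F_k$-measurable, so (5) and (6) give $\mathbf E[Y_0\,x(k+1)\mid\mathcal F_k]=K\mathbf 1$.

For $j\ge1$, the same equations give

$$
\mathbf E[Y_j\,x(k+j+1)\mid\mathcal F_{k+j}]=Y_{j-1}\Big(M_{a_j}x(k+j)+\sum_h\nu_{a_j}(h)\big(b_h+\mathfrak p(k+j)\big)\Big).
$$

The last sum is $\mathcal F_k$-measurable, so its product with $Y_{j-1}$ has mean zero given $\mathcal F_k$. By induction, $\mathbf E[Y_l\,x(k+l+1)\mid\mathcal F_k]=M_\omega K\mathbf 1$.

In (2), the term $\mathfrak o(k+l+1)$ contributes zero because it is $\mathcal F_k$-measurable. The term $\xi(k+l+1)$ contributes zero by Assumption 1-2). This proves the first claim.

For $l\le2L+1$, the variable $Z_\omega(k)$ is $\mathcal F_{k+2L+2}$-measurable. Since $|4\nu_a|\le(4/\gamma)^2$, it is bounded by $(4/\gamma)^{4L+4}$. Lemma 1 and a union bound over fewer than $\Lambda^2$ words give (8). ∎

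## Appendix C: Proof of Proposition 2

Let $\mathcal A$ be the span of all the matrices $M_\omega$. It is an algebra. By the Cayley–Hamilton theorem it contains $K^{-1}$, and hence $S=(SK)K^{-1}$. The $s_i$ are distinct, so each $e_ie_i^\top$ is a polynomial in $S$. Therefore $\mathcal A$ contains $e_ie_i^\top We_je_j^\top=w_{ij}e_ie_j^\top$. By strong connectivity, it contains every $n\times n$ matrix.

Since $\pi\ne0$ and $K\mathbf 1\ne0$, both $\Phi$ and $\Psi$ have rank $n$ for some $L$. From then on, the five numbers in Definition 2 are positive and nondecreasing in $L$, while $1/\Lambda$ tends to zero. ∎

## Appendix D: Proof of Theorem 1

For each individual, we construct a combination of short words that isolates her coordinate. These combinations depend on the unknown system. They serve only as certificates, and the algorithm does not compute them.

A polynomial in noncommuting matrices has *size at most $m$* if its degree is at most $m$ and its absolute coefficients sum to at most $2^m$. The size of a product is at most the sum of the sizes of its factors.

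Put $\ell=\lceil\log_{D+1}n\rceil$. At most $e^R$ individuals have poll weight at least $e^{-R}$, and each is within distance $R$ of at most $(D+1)^R$ individuals. Hence $n\le(D+1)^{2R}$, and

$$
1\le\ell\le2R,\qquad n\le(D+1)^\ell\le D^{2\ell}.\tag{12}
$$

### Step 1: Paths with distinctive biases

Let $B$ be $W$ or $W^\top$. A *walk* is a sequence $u_0,\dots,u_\ell$ with $B_{u_{l-1}u_l}>0$ for $1\le l\le\ell$. There are at most $nD^\ell\le D^{3\ell}$ walks.

Fix an individual $i$. At most $(D+1)^{\ell-1}<n$ vertices reach $i$ in fewer than $\ell$ steps along $B$. By strong connectivity, some shortest path to $i$ has length at least $\ell$. Its last $\ell$ steps form a walk $v_0,\dots,v_\ell=i$ with distinct vertices. We fix one such path for each pair $(B,i)$, depending only on $\mathfrak G$.

The *side branches* at step $l$ are

$$
\mathbb U_l=\{u:B_{v_{l-1}u}>0,\ u\ne v_l\}.
$$

A *rival* is a walk with $u_l\ne v_l$ for all $1\le l\le\ell$. Put $t=D^{-46}$, and consider the following events.

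- **(E1)** Every rival has $|s_{u_l}-s_{v_l}|>t$ for at least $\ell/2$ of the indices $1\le l\le\ell$.
- **(E2)** The product $\Xi=\prod_{l=1}^\ell\prod_{u\in\mathbb U_l}|s_{v_l}-s_u|$ is at least $D^{-40D\ell}$.
- **(E3)** All gaps $|s_j-s_{j'}|$ with $j\ne j'$ are at least $1/(2Dn^3)$.

*Probability of (E1).* If (E1) fails, there are a rival and an index set $\mathbb I$ with $|\mathbb I|>\ell/2$ such that $|s_{u_l}-s_{v_l}|\le t$ for all $l\in\mathbb I$. Fix the rival and the set. The graph with edges $\{u_l,v_l\}$, $l\in\mathbb I$, has no loops. It has at least $|\mathbb I|$ non-isolated vertices, because the $v_l$ are distinct. It therefore contains a forest with at least $\ell/4$ edges.

Integrate out the leaves of this forest one at a time. Each edge contributes a probability of at most $2Dt\le D^{-44}$. A union bound over rivals and index sets shows that (E1) fails with probability at most

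$$
D^{3\ell}\,2^\ell\,D^{-11\ell}\le D^{-7\ell}.
$$

*Probability of (E2).* For every $z\in[-1,1]$ and every $v$,

$$
\mathbf E|s_v-z|^{-1/2}\le D\int_{-1}^1|\zeta-z|^{-1/2}\,d\zeta\le4D.
$$

Split the pairs $(v_l,u)$, $u\in\mathbb U_l$, into $2D$ classes according to the rank of $u$ in $\mathbb U_l$ and to whether $u<v_l$ or $u>v_l$. Within a class, the first members of the pairs are distinct.

In a class with $u<v_l$, the largest first member occurs in no other pair, so its bias can be integrated out. We repeat this until no pair is left. In a class with $u>v_l$, we start from the smallest first member instead. Thus the product of $|s_{v_l}-s_u|^{-1/2}$ over any class has expectation at most $(4D)^\ell\le D^{3\ell}$.

Hölder's inequality over the $2D$ classes gives $\mathbf E\,\Xi^{-1/(4D)}\le D^{3\ell}$. By Markov's inequality, (E2) fails with probability at most $D^{3\ell}D^{-10\ell}=D^{-7\ell}$.

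*All events together.* A union bound over pairs shows that (E3) fails with probability at most $1/(2n)$. By (12), $D^{7\ell}\ge8n^2$. So (E1) and (E2) hold for all $2n$ paths, and (E3) holds, except with probability at most

$$
4nD^{-7\ell}+\frac1{2n}\le\frac1n.
$$

This event depends only on $\mathfrak G$ and $s$. The rest of the proof is deterministic on it.

### Step 2: Isolating one individual

Fix $(B,i)$ and its path. Put $r=\lceil D^{105}R/\ell\rceil$, and define

$$
P_l(\zeta)=\Big(1-\frac{(\zeta-s_{v_l})^2}4\Big)^r\prod_{u\in\mathbb U_l}\frac{(\zeta-s_u)^2}4,\qquad P=BP_1(S)\,BP_2(S)\cdots BP_\ell(S).
$$

On $[-1,1]$ we have $0\le P_l\le1$, and $P_l(\zeta)\le e^{-rt^2/4}$ whenever $|\zeta-s_{v_l}|>t$. Each quadratic factor has size at most $2$. So $P$, as a polynomial in $B$ and $S$, has size at most $2\ell(1+r+D)\le D^{O(1)}R$.

Let $z$ be any vector with entries in $[D^{-3R},D^R]$. Then

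$$
[z^\top P]_j=\sum_{\text{walks with }u_\ell=j}z_{u_0}\prod_{l=1}^\ell B_{u_{l-1}u_l}\,P_l(s_{u_l}),\tag{13}
$$

and every term is nonnegative. Keeping only the term of the fixed path, and using (E2) and (12), we obtain

$$
\kappa:=[z^\top P]_i\ge D^{-3R}\,D^{-\ell}\,4^{-D\ell}\,D^{-80D\ell}\ge D^{-168DR}=:\kappa_0 .
$$

If a walk has $u_{l-1}=v_{l-1}$ and $u_l\ne v_l$, then $u_l\in\mathbb U_l$ and its term vanishes. So a walk with a nonzero term that agrees with the path at one index must follow it to $i$. For $j\ne i$, only rivals contribute to (13). By (E1),

$$
\sum_{j\ne i}[z^\top P]_j\le D^R\,D^{3\ell}\,e^{-rt^2\ell/8}\le D^{7R}\exp(-D^{10}R)\le\kappa_0/4 .
$$

The last step uses $(168D+9)\ln D\le D^{10}$. We have shown that

$$
\|z^\top P-\kappa e_i^\top\|_1\le\kappa/4.\tag{14}
$$

We apply (14) twice.

- Take $B=W$ and $z^\top=\pi^\top(I+W)^R$. By Definition 1, the entries of $z$ lie between $e^{-R}D^{-R}$ and $2^R$, so they are in the required range. Put $F_i=(I+W)^RP$.
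- Take $B=W^\top$ and $z=\mathbf 1$. The transpose $P^\top$ is a polynomial in $W$ and $S$. Put $F_i'=P^\top K^{-1}$.

Now substitute $S=(SK)K^{-1}$. Both $F_i$ and $F_i'$ become polynomials in $W$, $SK$ and $K^{-1}$ of size at most an integer $m=D^{O(1)}R$. For some $\kappa_i,\kappa_i'\ge\kappa_0$, they satisfy

$$
\|\pi^\top F_i-\kappa_ie_i^\top\|_1\le\kappa_i/4,\qquad\|F_i'K\mathbf 1-\kappa_i'e_i\|_1\le\kappa_i'/4.\tag{15}
$$

### Step 3: Removing the inverse

The matrix $K^{-1}$ is not among $M_1,M_2,M_3$. Approximating each occurrence separately to accuracy $e^{-\Omega(R)}$ would give words of length of order $R^2$, and hence only a quasi-polynomial sample bound. We instead truncate all the series together, by their total degree.

**Lemma 3.** Let $F$ be a polynomial in $W,SK,K^{-1}$ of size at most $m$, and let $J\ge m$ be an integer. Put $\Gamma=(2D)^D$. There is a polynomial $\tilde F$ in $W,K,SK$ of size at most $4DJ$ such that

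$$
\|F-\tilde F\|_*\le(8\Gamma)^m(2/3)^J.
$$

*Proof.* The matrices $W$, $K$ and $SK$ have absolute row sums at most $1$ and absolute column sums at most $D+1$. So their norms $\|\cdot\|_*$ are at most $D$, and $\|q(K)\|_*\le\Gamma$. Put $\Delta=I-Kq(K)$. By Assumption 2-3),

$$
K^{-1}=q(K)\sum_{j\ge0}\Delta^j,\qquad\|\Delta\|_*\le\tfrac12.\tag{16}
$$

Consider a monomial of $F$ with $p\le m$ occurrences of $K^{-1}$. Substitute (16) for each occurrence, with exponents $j_1,\dots,j_p$, and keep the terms with $\sum_aj_a\le J$. The discarded terms have total norm at most

$$
\Gamma^m\sum_{\sum_aj_a>J}2^{-\sum_aj_a}\le\Gamma^m(2/3)^J\sum_{j_1,\dots,j_p\ge0}(3/4)^{\sum_aj_a}\le(4\Gamma)^m(2/3)^J.
$$

The absolute coefficients of $F$ sum to at most $2^m$, which gives the error bound.

Each monomial leaves $\binom{J+p}p\le2^{J+m}$ terms. Each term is a product of at most $m$ factors of size at most $D$, and at most $J$ factors $\Delta$ of size at most $D+1$. So $\tilde F$ has size at most $m+(J+m)+Dm+(D+1)J\le4DJ$. ∎

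### Step 4: Singular values

Since $n\le D^{4R}$, we can choose $J=D^{O(1)}R$ so that the error in Lemma 3 is at most $\kappa_0/(4n^2)$. Every entry of a matrix is bounded by its norm $\|\cdot\|_*$, and the entries of $\pi$ and $K\mathbf 1$ are bounded by $1$. So replacing $F_i,F_i'$ by their truncations changes each left side of (15) by at most $\kappa_0/4$.

Let $L\ge4DJ$, and put $\Theta=2^{4DJ}/\kappa_0$. The coefficients of the truncations, divided by $\kappa_i$ and $\kappa_i'$, form vectors $c_i,c_i'$ indexed by $\mathbb W_L$. They satisfy

$$
\|c_i\|_1,\ \|c_i'\|_1\le\Theta,\qquad\|c_i^\top\Phi-e_i^\top\|_1\le\tfrac12,\qquad\|\Psi c_i'-e_i\|_1\le\tfrac12 .
$$

Given $x\in\mathbb R^n$, choose $i$ with $|x_i|=\|x\|_\infty$. Then

$$
\frac{\|x\|}{2\sqrt n}\le\frac{\|x\|_\infty}2\le|c_i^\top\Phi x|\le\Theta\,\|\Phi x\|.
$$

Thus $\sigma_n(\Phi)\ge1/(2\sqrt n\,\Theta)$. The same argument applies to $\Psi^\top$.

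Finally, (16) gives $\|K^{-1}\|\le2\Gamma\sqrt n$. Event (E3) bounds the gaps between subconscious biases, and strong connectivity gives $\sum_{j\ne i}w_{ij}\ge1/D$. All five numbers in Definition 2 are therefore at least $\exp(-D^{O(1)}R)$, uniformly in $L\ge4DJ$. The theorem follows for $C_1$ large enough. ∎

## Appendix E: Proof of Theorem 2

Put $\theta=\phi\Lambda^{-C'}$, where $C'$ is a sufficiently large absolute constant. By (8), for $C_2$ large enough, the stated sample size makes all moment errors at most $\theta$ with probability at least $1-\delta$. We work on this event.

We have $n\le|\mathbb W_L|\le\Lambda$, and hence $\|\hat H_a-H_a\|\le\Lambda\theta\le\Lambda^{-2}/4$ for $a=0,\dots,3$. Since $\|M_a\|_\infty\le1$, all entries of $\Phi$ and $\Psi$ are bounded by $1$. So $\|\Phi\|,\|\Psi\|\le\Lambda$.

### Population size

By (9), $H_0$ has rank $n$ and $\sigma_n(H_0)\ge\Lambda^{-2}$. By Weyl's inequality, $\hat H_0$ has $n$ singular values of at least $\frac34\Lambda^{-2}$, and the others are at most $\frac14\Lambda^{-2}$. Hence $\breve n=n$.

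### The run with exact moments

Run lines 2–5 with $H_a$ in place of $\hat H_a$, but with the same matrices $U$ and $V$. Mark the resulting quantities by a superscript $\circ$, and put $Q=\Psi V$.

Since $\|X^\circ-X\|\le\Lambda^{-2}/4$, the matrix $X^\circ=U^\top\Phi Q$ is invertible, with $\|(X^\circ)^{-1}\|\le2\Lambda^2$. It follows that

$$
Q^{-1}=(X^\circ)^{-1}U^\top\Phi,\qquad\|Q\|\le\Lambda,\qquad\|Q^{-1}\|\le2\Lambda^3 .
$$

By (9),

$$
\hat M_a^\circ=Q^{-1}M_aQ,\qquad\hat z^\circ=Q^{-1}\mathbf 1,\qquad\hat S^\circ=Q^{-1}SQ .
$$

After relabeling, $\breve s_i^\circ=s_i$ and $\Pi_i^\circ=Q^{-1}e_ie_i^\top Q$. Thus $\Pi_i^\circ\hat z^\circ=Q^{-1}e_i$, which means that $G^\circ=Q^{-1}$. Line 4 therefore returns $W$, $K$ and $\pi$ exactly.

By (4), $K_{ij}=-\eta_iw_{ij}/w_i$ for $j\ne i$, and $K\mathbf 1=\epsilon-\eta$. So line 5 returns $\eta$ and $\epsilon$ exactly.

### Perturbation

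Call a quantity $Y$ of the actual run *accurate* if $\|Y^\circ\|\le\Lambda^{O(1)}$ and $\|Y-Y^\circ\|\le\Lambda^{O(1)}\theta$, with exponents that do not depend on $C'$. A product of two accurate quantities is accurate. If $Y$ is accurate and $\|(Y^\circ)^{-1}\|\le\Lambda^{O(1)}$, the Neumann series shows that $Y^{-1}$ exists and is accurate for $C'$ large.

The exact matrices $X^\circ$ and $\hat M_2^\circ$ have inverses of norm $\Lambda^{O(1)}$. Hence $\hat M_a$, $\hat z$ and $\hat S$ are accurate.

On the circle $|\zeta-s_i|=1/(3\Lambda)$, we have $\|(\zeta I-\hat S^\circ)^{-1}\|\le6\Lambda^5$. So no matrix on the segment from $\hat S^\circ$ to $\hat S$ has an eigenvalue on this circle. The circle therefore encloses exactly one eigenvalue $\breve s_i$ of $\hat S$. This eigenvalue is real because $\hat S$ is real.

The resolvent $(\zeta I-\hat S)^{-1}$ is accurate uniformly on the circle. Its contour integral shows that $\Pi_i$ is accurate, and so is $\breve s_i=\operatorname{tr}(\hat S\Pi_i)$.

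Since $n\le\Lambda$, the vector $\breve s$ and the matrix $G$ are accurate. As $(G^\circ)^{-1}=Q$, so are $G^{-1}$, $\breve W$, $\breve K$ and $\breve\pi$. The exact denominators in line 5 are at least $1/\Lambda$, so $\breve\eta$ and $\breve\epsilon$ are accurate too.

Only a bounded number of these operations are composed. Thus every error in (3) is at most $\Lambda^{O(1)}\theta$, which is at most $\phi$ for $C'$ large enough. ∎

## Appendix F: Proof of Theorem 4

Write the noise-free update (1) as $x(k+1)=f(x(k),h(k))$. Then

$$
f_j(x,h)=(1-w_j-\chi_j)s_j+[Wx]_j+(h-s_j)\big(2\epsilon_j-\epsilon_j|x_j-h|+\eta_j|\bar x_j-h|\big).
$$

We have $|h-s_j|\le2$, and Assumption 1-1) gives $w_j+2\epsilon_j+2\eta_j\le1-\gamma$. Hence

$$
|f_j(x,h)-f_j(x',h)|\le(1-\gamma)\max\{|x_u-x_u'|:u=j\text{ or }w_{ju}>0\}.\tag{17}
$$

### Dependence on the depth

Moving $s_i$ by $\phi$ changes $f_i$ by $\alpha_i\phi\le\phi$ and leaves the other components unchanged. Let $x$ and $x'$ be the two trajectories under the same broadcasts. By (17) and induction on $k$,

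$$
|x_j(k)-x_j'(k)|\le\frac\phi\gamma(1-\gamma)^{\operatorname{dist}(j,i)}.\tag{18}
$$

Put $\rho=(R-1)/(2\ln(D+1))$. We claim that some $i$ satisfies

$$
\sum_j\pi_j(1-\gamma)^{\operatorname{dist}(j,i)}\le2e^{-\gamma\rho}.\tag{19}
$$

This is trivial for $R=1$. For $R\ge2$, minimality of $R$ gives an $i$ such that $\pi_j<e^{-(R-1)}$ whenever $\operatorname{dist}(j,i)\le R-1$. At most $(D+1)^\rho=e^{(R-1)/2}$ individuals have $\operatorname{dist}(j,i)\le\rho$. They contribute at most $e^{-(R-1)/2}\le e^{-\gamma\rho}$ to the sum. The others contribute at most $(1-\gamma)^\rho\le e^{-\gamma\rho}$. This proves (19).

By (18) and (19), Lemma 2 applies with $\tau=2\phi e^{-\gamma\rho}/\gamma$. This gives (11).

### Dependence on the degree

Let the hub be $0$ and the leaves $1,\dots,d$. Give everyone $\chi_j=1/4$, $\epsilon_j=1/8$ and $\eta_j=0$, so that $K=I/8$. Each leaf gives weight $1/4$ to the hub.

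Choose $u\in\mathbb R^d$ with $\|u\|_\infty=1$ and $\sum_ju_js_j^p=0$ for $0\le p\le d-2$. This is possible because there are only $d-1$ linear conditions. The hub gives leaf $j$ the weight $1/(4d)$ in the first system and $(1+u_j/2)/(4d)$ in the second. Both rows sum to $1/4$, and the stated assumptions hold.

Run the first system under any near-extremal broadcasts. By (5), each leaf obeys

$$
x_j(k+1)=\psi_k(s_j)\,x_j(k)+\mu_k(s_j),
$$

where $\psi_k$ and $\mu_k$ are affine functions common to all leaves, and $|\psi_k(s_j)|\le1/4$. Unroll this recursion for $d-2$ steps, or back to $x(1)=0$ if that comes first. Then $x_j(k)$ is a common polynomial in $s_j$ of degree at most $d-2$, plus a remainder of absolute value at most $4^{2-d}$. Hence $|\sum_ju_jx_j(k)|\le d\,4^{2-d}$.

Along this trajectory, the two update maps differ only at the hub, and by at most $4^{2-d}/8$. By (17) with $\gamma=1/4$, the two trajectories differ by at most $4^{2-d}/2$ in every coordinate. Lemma 2 with $\tau=4^{2-d}/2$ completes the proof. ∎
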